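\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Short Proof and a Correction of the Accuracy Guarantee for Multiple-Model Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Accuracy Guarantee for Multiple-Model Linear Regression}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the $(\epsilon,\delta)$-guarantee behind the multiple-model linear regression (MMLR) method of Lyu and Li. For $n>k$ uniform points in a $k$-dimensional cube of side $L$, one integration by parts shows that a least squares slope errs by $\epsilon$ or more with probability at most $(1+\epsilon^2L^2/(8\sigma^2))^{-(n-k)/3}$. This yields their guarantee for a local model, with their constants, for all $k\le 10$, which is the range they recommend, and for $k$ up to about $\delta e^{2/\delta}$ when $n$ is large. The printed theorems cannot be proved in full. The local guarantee is false in very high dimension, and the correctness and running time theorems for the whole algorithm are false already for $k=1$. This paper gives counterexamples, and proves corrected versions of the last two theorems for a modified algorithm.
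\end{abstract}

\section{Introduction}
Linear regression describes a response $y$ by an affine function of $k$ explanatory variables. A large dataset often follows different affine functions in different regions, and then several local models are needed.

The MMLR method of Lyu and Li \cite{LL} builds each local model by least squares on the points of a small cube. Its central claim is that, for noise of variance $\sigma^2$, the fitted slopes satisfy
\begin{equation}\label{goal}
\Pr\Big\{\max_{1\le j\le k}|\hat\beta_j-\beta_j|\ge\epsilon\Big\}\le\delta
\end{equation}
as soon as the number $n$ of points and the side $L$ of the cube satisfy
\begin{equation}\label{param}
n>\max\{65,3k\},\qquad L\ge\frac{4\sqrt3\,\sigma}{\epsilon\sqrt{n\delta}} .
\end{equation}
This is LL-Theorem 4, where the prefix LL refers to the numbering in the main text of the arXiv version of \cite{LL}. It rests on LL-Lemma 3, which treats one slope. LL-Theorem 5 transfers the guarantee to the whole algorithm, and LL-Theorem 6 bounds the running time.

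The known routes to such a guarantee have the following shortcomings.

1. The argument of \cite{LL} is long and has gaps. It uses block averaging, the central limit theorem and the Gauss--Markov theorem for $n$. It uses four more lemmas, including an integration in spherical coordinates, for $L$. It assumes without justification that a rotated uniform point of a cube has a uniform direction, and it passes from one slope to the maximum at no cost.

2. General bounds for least squares go through the smallest eigenvalue of the Gram matrix. The bound of Krikheli and Leshem \cite{KL} needs $n$ at least of order $k\log(k/\delta)$, whereas \eqref{param} lets $\delta\to0$ with $n$ fixed. Mourtada \cite{Mou} reaches arbitrarily small probabilities by a PAC-Bayesian argument, for $n\ge Ck$ with a sufficiently large constant $C$.

3. The closest tools are the density bounds for projections of product measures due to Rudelson and Vershynin \cite{RV} and to Livshyts, Paouris and Pivovarov \cite{LPP}. They give a guarantee of the same type with other constants, but they are substantial theorems, and quoting them would only move the difficulty.

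This paper replaces all of these by the inequality $\E e^{-s|\bm{Pu}|^2}\le(1+s)^{-d/3}$, for $\bm u$ uniform in $[-1,1]^n$ and an orthogonal projection $\bm P$ of rank $d$. Its proof takes two paragraphs and uses no limit theorem or eigenvalue estimate. The only input beyond calculus is that marginals of log-concave functions are log-concave. The integration by parts is the Stein kernel identity of the uniform law \cite{Stein}; see \cite{FGRS} for the use of such kernels to extend Gaussian risk calculations.

The contributions, and the places where they fall short of the printed claims, are listed below.
\begin{itemize}
\item LL-Lemma 3 is proved in every dimension, in a stronger finite-sample form (Corollary \ref{one}).
\item LL-Theorem 4 is proved with unchanged constants for all $\delta$ when $k\le10$, and for far larger $k$ when $\delta$ is small (Theorem \ref{main}). Section 5 of \cite{LL} itself advises against using the method for $k>10$. Some restriction on $k$ is necessary (Theorem \ref{sharp}), and Theorem \ref{tail} gives a condition valid for all $k$.
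\item LL-Theorems 5 and 6 are refuted (Theorem \ref{false}). Their replacements, Theorems \ref{correct} and \ref{time}, concern a modified algorithm and need explicit assumptions.
\end{itemize}

Section 2 fixes the models. Section 3 contains the short proof. Section 4 treats the algorithm, and Section 5 concludes. The counterexamples are verified in the appendices, on which no positive result depends.

\section{Preliminaries and Problem Definition}
Throughout, $\epsilon,\sigma>0$, $0<\delta<1$ and $Z\sim N(0,1)$. The usual Gaussian tail bounds, for $z>0$, are
\begin{equation}\label{gauss}
\Pr\{|Z|\ge z\}\le e^{-z^2/2},\qquad
\Pr\{|Z|\ge z\}\le\sqrt{2/\pi}\;z^{-1}e^{-z^2/2}.
\end{equation}

\subsection{Local Linear Regression}
\begin{definition}[$(n,L)$-sample]\label{local}
An $(n,L)$-sample consists of $n>k$ pairs $(\bm x_i,y_i)$. The $\bm x_i$ are independent and uniform in an axis-parallel box $H\subset\mathbb R^k$ whose sides are all at least $L$, and
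$y_i=\beta_0+\bm\beta\cdot\bm x_i+\varepsilon_i$.
The $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the $\bm x_i$.
\end{definition}
Let $\bm X$ be the matrix with rows $\bm x_i$, and let $\hat{\bm\beta}$ be the vector of least squares slopes. An intercept is fitted as well. When $\beta_0=0$ it may be omitted, as in \cite{LL}, and Section 3 covers both choices.

The procedure \emph{Cons}-$H\hat f$ of \cite{LL} centers a cube of side $L$ at a data point and enlarges it until it holds enough points. The analysis in \cite[Appendix E]{LL} assumes that the points obtained are independent and uniform in $H$. Definition \ref{local} is that assumption, and LL-Lemma 3 and LL-Theorem 4 are understood under it here. For the algorithm of Section 4 it holds exactly.

\subsection{Multiple-model Linear Regression}
As in \cite{LL}, the distance $|f-g|$ between two affine functions is the largest absolute difference of corresponding slopes. The optimum $\bm M_{opt}$ splits the dataset into at most $M_0$ subsets of size at least $n_0$, each with its own affine model, so as to minimize the total squared error.

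The corrected theorems concern the following inputs.
\begin{definition}[Piecewise linear dataset]\label{piece}
A known box $\Omega\subset\mathbb R^k$ is tiled by a grid of $K$ cubes of side $L$, called cells. It is also partitioned into $m\le M_0$ unknown measurable areas $A_1,\dots,A_m$, with affine functions $g_1,\dots,g_m$. The dataset has $N\ge M_0$ independent uniform points $\bm x_i\in\Omega$, and $y_i=g_a(\bm x_i)+\varepsilon_i$ for $\bm x_i\in A_a$, with noise as above. A cell is pure if it lies in one area. Each area contains at least $\alpha K>0$ cells, and at most $\eta K$ cells are not pure.
\end{definition}

\section{Mathematical Foundations}
One classical result is quoted.
\begin{lemma}[Pr\'ekopa \cite{Pre}]\label{prekopa}
If $W:\mathbb R\times\mathbb R^{n-1}\to[0,\infty)$ is log-concave, bounded and compactly supported, then $t\mapsto\int W(t,\bm v)\,d\bm v$ is log-concave.
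\end{lemma}

\subsection{Theorem related to Sampling}
\begin{lemma}\label{key}
Let $\bm u$ be uniform in $[-1,1]^n$, let $\bm P$ be an orthogonal projection of rank $d$, and let $Q=|\bm{Pu}|^2$. Then $\E e^{-sQ}\le(1+s)^{-d/3}$ for all $s\ge0$.
\end{lemma}
\begin{proof}
Put $w=e^{-sQ}$ and $F(s)=\E w$. Since $w$ is even and log-concave in $\bm u$, Lemma \ref{prekopa} shows that $h(t)=\E[w\mid u_i=t]$ is even and log-concave on $[-1,1]$, hence nonincreasing in $|t|$. Thus $(\frac13-t^2)\big(h(t)-h(1/\sqrt3)\big)\ge0$. Averaging over $t$ and using $\E u_i^2=\frac13$ gives $\E[(1-u_i^2)w]\ge\frac23F$.

Integration by parts gives $\E[2u_ig]=\E[(1-u_i^2)\,\partial_ig]$ for smooth $g$. Take $g=(\bm{Pu})_i\,w$ and sum over $i$. Since $\sum_iu_i(\bm{Pu})_i=\sum_i(\bm{Pu})_i^2=Q$, $P_{ii}\ge0$ and $\sum_iP_{ii}=d$,
\[
2\,\E[Qw]=\sum_i\E\Big[(1-u_i^2)\big(P_{ii}-2s(\bm{Pu})_i^2\big)w\Big]
\ge\frac{2d}{3}F-2s\,\E[Qw].
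\]
As $\E[Qw]=-F'$, this reads $F'/F\le-\frac{d}{3(1+s)}$. Integrate from $F(0)=1$.
\qed\end{proof}

\begin{theorem}\label{tail}
For every $(n,L)$-sample and every $j$,
\[
\Pr\{|\hat\beta_j-\beta_j|\ge\epsilon\}\le(1+s)^{-(n-k)/3},
\qquad\text{where } s=\frac{\epsilon^2L^2}{8\sigma^2}.
\]
Hence \eqref{goal} holds, in any dimension, if $n\ge k+3\ln(k/\delta)/\ln(1+s)$.
\end{theorem}
\begin{proof}
The columns $\bm z_1,\dots,\bm z_k$ of $\bm X$ are independent and have densities, so $\bm 1,\bm z_1,\dots,\bm z_k$ are almost surely linearly independent. Let $V$ be the span of all of them except $\bm z_j$. Let $\bm P$ be the projection onto $V^\perp$, which has rank $d=n-k$. The vector $\bm{Pz}_j$ is orthogonal to $V$ and to the least squares residual. Taking its inner product with $\bm y$ gives the classical formula \cite{FW}
\[
\hat\beta_j-\beta_j=\langle\bm{Pz}_j,\bm\varepsilon\rangle/|\bm{Pz}_j|^2 .
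\]
Write $\bm z_j=c\bm 1+\frac12L_j\bm u$, where $L_j\ge L$ and $\bm u$ is uniform in $[-1,1]^n$ and independent of $\bm P$. Put $Q=|\bm{Pu}|^2$. Given $\bm X$, the error is a centered normal variable with variance
\begin{equation}\label{var}
v_j=\frac{\sigma^2}{|\bm{Pz}_j|^2}\le\frac{4\sigma^2}{L^2Q}=\frac{\epsilon^2}{2sQ}.
\end{equation}
Omitting the intercept shrinks $V$, which can only decrease $v_j$. By \eqref{gauss}, the conditional failure probability is at most $e^{-sQ}$. Apply Lemma \ref{key} conditionally on $\bm P$. A union bound over $j$ gives the last assertion.
\qed\end{proof}

For fixed $k,\sigma,L,\delta$ and $\epsilon\to0$, this sample size is $O(1/\epsilon^2)$, the order asserted in LL-Theorem 3.

\subsection{Theorems related to the Size of the Cube}
It remains to substitute \eqref{param}, which gives $n\ge66$, $d=n-k>2n/3$ and $s\ge6/(n\delta)$.

\begin{theorem}[Accuracy of a local model]\label{main}
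An $(n,L)$-sample satisfying \eqref{param} satisfies \eqref{goal} whenever
\[
k\le10\qquad\text{or}\qquad k\le\delta\Big(1+\frac{6}{n\delta}\Big)^{(n-k)/3}.
\]
\end{theorem}
\begin{proof}
The second case is Theorem \ref{tail}. For the first, Lemma \ref{key} gives
\[
\E Q^{-2}=\int_0^\infty t\,\E e^{-tQ}\,dt\le\int_0^\infty t(1+t)^{-d/3}dt=\frac{9}{(d-3)(d-6)} .
\]
Since $z^3e^{-z^2/2}\le(3/e)^{3/2}$, the second bound in \eqref{gauss} is at most $0.93z^{-4}$. By \eqref{var}, $d\ge n-10$ and $n\ge66$, each slope fails with probability at most
\[
\frac{0.93}{4s^2}\,\E Q^{-2}
\le\frac{0.93}{16}\cdot\frac{n^2\delta^2}{(n-13)(n-16)}
\le\frac{0.93\cdot66^2}{16\cdot53\cdot50}\,\delta^2<\frac{\delta^2}{10}.
\]
Sum over the at most ten slopes.
\qed\end{proof}

At $\delta=0.05$ the second case includes every $k\le10^5$, because its right side is at least $0.05\,(1+120/66)^{44/3}>10^5$.

LL-Lemma 3 asserts that the bound for one slope holds conditionally on $\bm X$, with probability tending to one as $n\to\infty$. This needs no restriction on $k$.

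\begin{corollary}\label{one}
Assume \eqref{param} and fix $j$. With probability at least $1-e^{-n/15}$, the matrix $\bm X$ satisfies $\Pr\{|\hat\beta_j-\beta_j|\ge\epsilon\mid\bm X\}\le\delta$. Moreover, $\E(\hat\beta_j-\beta_j)^2\le20\sigma^2/(nL^2)$.
\end{corollary}
\begin{proof}
Markov's inequality for $e^{-Q}$ gives $\Pr\{Q\le n/12\}\le e^{n/12}2^{-2n/9}\le e^{-n/15}$. If $Q>n/12$, then $v_j\le\epsilon^2\delta$ by \eqref{var}, and Chebyshev's inequality applies. For the last bound, use \eqref{var} and $\E Q^{-1}\le\int_0^\infty(1+t)^{-d/3}dt=3/(d-3)\le5/n$.
\qed\end{proof}

The last bound quantifies the decrease of the mean error in $nL^2$ with which LL-Lemma 3 ends. For a cube centered at the origin the mean error is also monotone in each parameter, because $v_j$ scales as $L^{-2}$ and an added point cannot reduce the distance $|\bm{Pz}_j|$.

The restriction on $k$ in Theorem \ref{main} cannot be dropped.

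\begin{theorem}\label{sharp}
Let $\gamma>1$ and $p=\Pr\{|Z|\ge2\gamma/\sqrt\delta\}$. If $(1-p)^k<1-\delta$, then for all large $n$ some $(n,L)$-sample satisfies \eqref{param} but not \eqref{goal}, and Cons-$H\hat f$ also violates \eqref{goal} on it. In particular, LL-Theorem 4 is false for $\delta=1/2$ and $k=200$.
\end{theorem}
\begin{proof}
See Appendix A.
\qed\end{proof}

As $n\to\infty$, the range in Theorem \ref{main} extends to all $k<\delta e^{2/\delta}$. As $\delta\to0$, Theorem \ref{sharp} applies to $k\ge1/p=e^{(2\gamma^2+o(1))/\delta}$, for any $\gamma>1$. So the constant $2$ in the exponent is best possible.

\section{Algorithm and Analysis}
LL-Theorem 5 claims that, with probability at least $1-\delta$, the models returned by Algorithm 2 of \cite{LL} are within $\epsilon$ of those of $\bm M_{opt}$. LL-Theorem 6 claims expected time $O(M_0(N+k^3+k^2/\epsilon^2))$ on piecewise linear data that are uniform in a large enough range.

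\begin{theorem}\label{false}
Both claims fail for $k=1$.
\begin{enumerate}
\item[(a)] For $M_0=2$ and any $n_0$ and $\delta$, there is a piecewise linear input on which, with probability greater than $\delta$, the algorithm returns a single model at distance more than $1/2$ from every model of $\bm M_{opt}$.
\item[(b)] There are linear inputs with arbitrarily long range on which the algorithm, given the exact value of $\sigma$, runs forever with positive probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\qed\end{proof}

\subsection{Algorithm}
Both failures come from the F-test, which detects a nonzero slope and does not certify a good fit. Algorithm \ref{alg} keeps the idea of fitting on random small cubes and removes the test. Grouping local fits by their coefficients is an older idea \cite{FT}, and near-duplicate fits are also discarded in \cite{LL2}.

\begin{algorithm}[!htb]
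\caption{Grid-MMLR}\label{alg}
\KwIn{a dataset and grid as in Definition \ref{piece}, and $\epsilon,\delta,\sigma,\alpha,M_0$}
\KwOut{at most $M_0$ affine models and a subset of the data for each}
$T\leftarrow\lceil\alpha^{-1}\ln(4M_0/\delta)\rceil$\;
$n\leftarrow k+\lceil3\ln(4kT/\delta)/\ln(1+\epsilon^2L^2/(72\sigma^2))\rceil$\;
distribute the data points into their cells, keeping the input order\;
\For{$t=1,\dots,T$}{
draw a cell uniformly at random, and abort if it has fewer than $n$ points\;
fit $f_t$ by least squares on the first $n$ points of the cell\;
keep $f_t$ if fewer than $M_0$ models are kept and $|f_t-f|\ge2\epsilon/3$ for every kept $f$\;
}
assign each data point to a kept model with the smallest absolute residual\;
\Return the kept models and their subsets\;
\end{algorithm}

\subsection{Analysis}
\begin{theorem}[Correctness]\label{correct}
Suppose $\eta\le\delta/(4T)$ and $N/K\ge\max\{2n,\,8\ln(4T/\delta)\}$. With probability at least $1-\delta$, Algorithm \ref{alg} returns at most $m$ models, each returned model is at distance less than $\epsilon$ from some $g_a$, and each $g_a$ is at distance less than $\epsilon$ from some returned model. If the $g_a$ are pairwise at least $2\epsilon$ apart, then on this event there are exactly $m$ models, and $\max_a|\hat f_a-g_a|<\epsilon$ after reindexing.
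\end{theorem}
\begin{proof}
Each of the following events has probability at most $\delta/4$.
\begin{enumerate}
\item Some area contains no drawn cell. The probability is at most $M_0e^{-\alpha T}$.
\item Some drawn cell is not pure. The probability is at most $T\eta$.
\item Some drawn cell has fewer than $n$ points. By Chernoff's bound, a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. So the probability is at most $Te^{-N/(8K)}$.
\item Some fit on a pure cell errs by at least $\epsilon/3$. Condition on the draws and on the cell of every data point. The first $n$ points of a pure cell then form an $(n,L)$-sample. Theorem \ref{tail} bounds the probability by $Tk\cdot\delta/(4kT)$.
\end{enumerate}
Outside these events, every fit is less than $\epsilon/3$ from the function of its area. Two fits from one area are less than $2\epsilon/3$ apart, so at most one per area is kept. In particular, the cap $M_0$ is reached only when every area has a kept fit. Hence every fit is less than $2\epsilon/3$ from a kept one, and every $g_a$ is less than $\epsilon$ from a kept one. Under the separation assumption, no kept model can serve two different $g_a$.
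\qed\end{proof}

The bound on $\eta$ is an explicit form of the large range assumed in \cite{LL}. Indeed, suppose that the areas have positive volume and boundaries of measure zero, and dilate $\Omega$ and the areas with $L$ fixed. Then $\eta\to0$, while $\alpha$ stays bounded away from zero.

Theorem \ref{correct} compares the output with the generating functions, not with $\bm M_{opt}$. It concerns slopes only, and makes no claim about the returned subsets.

\begin{theorem}[Time complexity]\label{time}
Suppose $K\le N$, and count arithmetic and rounding at unit cost. Then Algorithm \ref{alg} always stops in time $O(M_0k(N+T)+Tk^2n)$. If $1/\alpha=O(M_0)$, $\sigma/L=O(1)$ and $\epsilon\le1$, this is
\[
O\big(M_0(kN+k^3+k^2/\epsilon^2)\big)
\]
up to factors polylogarithmic in $kM_0/\delta$.
\end{theorem}
\begin{proof}
Distributing the points into an array of cells takes $O(kN+K)$ steps. Each of the $T$ rounds takes $O(k^2n)$ steps for the fit, since $n>k$, and $O(M_0k)$ for the comparisons. The assignment takes $O(M_0kN)$. Finally, $1/\ln(1+x)\le1+1/x$ gives $n=O(k+\epsilon^{-2}\ln(4kT/\delta))$, while $T=O(M_0\ln(4M_0/\delta))$ and $M_0\le N$.
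\qed\end{proof}

Apart from the logarithms, this differs from the bound in LL-Theorem 6 by the factor $k$ on $N$, which is the cost of reading one data point.

\section{Conclusion and Future Work}
The accuracy of a local MMLR model follows from one differential inequality for $\E e^{-s|\bm{Pu}|^2}$. The constants of Lyu and Li are valid throughout the range of dimensions they recommend, and for large samples up to dimension $e^{(2+o(1))/\delta}$, but not beyond. Their two theorems on the whole algorithm are false as printed. A grid version of the algorithm recovers the generating slopes in time linear in $N$.

Two questions are not addressed here. The first is how to choose $L$ and $\alpha$ from the data. The second is which assumptions allow $\bm M_{opt}$ itself to be approximated in linear time.

\section*{Appendix}
\appendix

\section{The Proof of Theorem \ref{sharp}}
Fix $k$, put $L=4\sqrt3\,\sigma/(\epsilon\sqrt{n\delta})$, and let $\bm x_i=\frac12\gamma L\bm u_i$, with $\bm u_1,\dots,\bm u_n$ independent and uniform in $[-1,1]^k$. Given $\bm X$, the vector $\hat{\bm\beta}-\bm\beta$ is centered normal with covariance
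\[
\frac{4\sigma^2}{\gamma^2L^2n}\,\bm C_n^{-1}=\frac{\epsilon^2\delta}{12\gamma^2}\,\bm C_n^{-1}.
\]
Here $\bm C_n$ is the empirical covariance matrix of the $\bm u_i$, or their second moment matrix if no intercept is fitted. By the law of large numbers, $\bm C_n\to\bm I/3$. Thus $\hat{\bm\beta}-\bm\beta$ converges in distribution to $N(0,\frac{\epsilon^2\delta}{4\gamma^2}\bm I)$, and the left side of \eqref{goal} tends to $1-(1-p)^k>\delta$.

Now run \emph{Cons}-$H\hat f$ on these $n$ points with required sample size $n_s=n$. Since $\gamma>1$, with probability tending to one every coordinate has empirical range at least $L$ and some data point is an admissible center. The procedure then enlarges its cube until it holds all $n$ points, so it returns the estimator just analyzed.

For $\delta=1/2$ and $\gamma=1.01$, one has $p>\Pr\{|Z|\ge2.86\}>0.004$. Hence $(1-p)^{200}<e^{-0.8}<1/2$. \qed

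\section{The Proof of Theorem \ref{false}}
Models have intercepts, as in Definition 1 of \cite{LL}, so centering the data changes nothing below. For $r$ points with sample correlation $\rho$, the F-statistic is $(r-2)\rho^2/(1-\rho^2)$. Its p-value is denoted $p_F$.

\medskip\noindent\textbf{(a)} Algorithm 2 of \cite{LL} first fits one line to all the data, and returns it if $p_F<0.05$. Let $x_i$ be uniform in $[-1,1]$ and let $y_i=2x_i+|x_i|+\sigma\xi_i$, with independent standard normal $\xi_i$.

For $\sigma=0$ and $N\to\infty$, the global slope tends to $2$ and $\rho$ tends to a positive constant. So $N$ can be fixed such that, with probability greater than $\delta$, the noiseless data have $p_F<0.05$, a global slope in $(7/4,9/4)$, and at least $\max\{3,n_0\}$ points on each side of $0$, all distinct.

Fix such $x_i$ and any $\bm\xi$, and let $\sigma\to0$. By continuity, the algorithm eventually returns a single line with slope in $(7/4,9/4)$. Splitting the data at $0$ is feasible and has squared error at most $\sigma^2|\bm\xi|^2$. Hence every residual of $\bm M_{opt}$ is at most $\sigma|\bm\xi|$ in absolute value. Among three points with $x<0$, two share a model of $\bm M_{opt}$, whose slope is therefore $1+O(\sigma)$. In the same way, some model has slope $3+O(\sigma)$. These are the two models of $\bm M_{opt}$, and both are eventually more than $1/2$ from the output. By Fatou's lemma, this happens with probability greater than $\delta$ for all small $\sigma>0$.

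\medskip\noindent\textbf{(b)} If the first test gives $p_F\ge0.05$, the algorithm computes numbers $n_s$ and $L$ from $\sigma,\epsilon,\delta$, where $n_s\to\infty$ as $\epsilon\to0$. It then draws windows of length $L$, centered at data points at distance at least $L/2$ from the extreme ones. A window with at least $65$ and fewer than $n_s$ points is used whole. Windows are redrawn while $p_F\ge0.05$ and $D\ne\emptyset$. Here $D$ is the dataset minus the first window, and the loop never updates it.

Take $M_0\ge2$, take $\epsilon$ so small that $n_s>101$, and put $\ell=L/101$. Let $N>\max\{103,n_0\}$ be odd. Let the $x_i$ be uniform in $[0,(N+1)\ell]$, and let $y_i$ be any linear function of $x_i$ plus the Gaussian noise.

Consider the configuration $x_i=i\ell$, $y_i=(-1)^i$. Every admissible window consists of $101$ consecutive points, and the responses are symmetric about its center. So $\rho=0$ and $p_F=1$ in every window. The same holds for the whole dataset, because $N$ is odd. On an open neighborhood of this configuration, the admissible windows contain the same indices and all these p-values exceed $0.05$. There the loop never ends. The data have a positive density near this configuration, so the neighborhood has positive probability and the expected running time is infinite. Increasing $N$ makes the range arbitrarily long. \qed

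\end{document}
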